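\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{Competing with a clairvoyant in two sided queues with arbitrary arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a platform that sets prices, matches customers with servers, and pays for the time they wait, with no probabilistic model of the arrivals. Agents are divisible, and the platform can release a server or outsource a customer at a fixed cost. It knows the best price for each shadow value of a server, but not the arrival rates. Suppose that both sides can wait and that price sensitivity varies by at most a factor $\kappa$. On a single link, whenever the clairvoyant optimum matches all agents, a simple feedback rule falls short of it by $O(\kappa)$ times the \emph{optimum's own waiting cost}, plus a start-up term and a term that vanishes with the slot length. Up to such terms, the rule is constant competitive for the loss from the fluid bound, if imbalances are bounded and the fluid shadow price is interior. This holds input by input on a single link, and in expectation on any fixed network whose nodes fluctuate independently. An input by input guarantee of this kind is impossible for general networks, and also when customers cannot wait. For a single link where customers cannot wait, we give a policy for arbitrary bounded demand curves whose regret is proportional to a known bound on the clairvoyant's peak queue and on the net arrivals per slot.
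\end{abstract}

\section{Introduction}

Ride hailing, food delivery and online labour platforms hold customers and servers in queues until they can be matched, and use prices to keep the two flows in balance. An imbalance can be absorbed by moving the price, which costs revenue, or by letting agents wait. The resulting shortfall from the fluid bound, which is the profit attainable if waiting were free, is called the \emph{loss}. In a large stationary market the loss is a vanishing fraction of the profit, so it is the loss that separates good policies from poor ones.

Vaze and Nair \cite{VN} asked for simple policies whose performance can be bounded without a scaling limit. They gave such policies for a loss model, in which only servers wait, and for a queueing model, in which both sides do. Their policies are tuned to known, constant arrival rates. They also drew an analogy with speed scaling, a problem for which competitive guarantees are known on every arrival sequence. We ask whether pricing admits such guarantees too. How much does a platform lose by knowing nothing about its arrivals, compared with a clairvoyant that knows them all in advance?

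\noindent{\bf Prior Work:}
For stationary Poisson arrivals in a market of size $\eta$, the loss under good dynamic pricing is of order $\eta^{1/3}$. Kim and Randhawa \cite{KR} studied this for a single server queue, and Varma et al.\ \cite{VBMW} for two sided networks. Qu and Varma \cite{QV} recently gave tight bounds over all queue dependent policies for a single server queue. Unknown but stationary demand and supply curves are treated in \cite{YVY}. Non-asymptotic guarantees for static prices appear in \cite{VN,BE}. These include constant factor bounds, but on quantities of the order of the total revenue. The view that dynamic pricing mainly buys robustness is due to \cite{BJR}.

For arbitrary arrivals, Neely \cite{Neely} compares queue based control with policies that have a finite lookahead. Competitive ratios are known for matching with delays and no prices \cite{EKW,LZZ}, for speed scaling \cite{BCP}, and for linear quadratic control \cite{GH}. In the last two problems, cost is measured from a known rest point, such as zero speed. Here the rest point is the price that balances the market, which is unknown and may move. To our knowledge, no pricing policy was known to have a loss within a constant factor of the clairvoyant's for arbitrary arrivals.

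Our main rule is the super-twisting algorithm of Levant \cite{Levant}, applied to shadow prices. Our potential has the form of the Lyapunov function in \cite{CM}, and such functions are used to bound noise gains in \cite{gain}. Integral feedback on dual variables is also studied in \cite{PID}. For networks we use Robinson's normal map \cite{Robinson}, and virtual queues in the manner of \cite{NS}. Bisection against a drifting price appears in \cite{moving}.

\noindent{\bf Our Contributions:}
The objective is profit minus waiting cost. Throughout, agents are divisible, servers can be released, customers can be outsourced, and the best price for a given shadow value of a server is known.

\subsubsection{Queueing System}
We assume that price sensitivity lies between two known positive constants with ratio $\kappa$. One algorithm has all of the following guarantees, up to a start-up term and a discretisation term.
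\begin{itemize}
\item On a single link, on every input where the clairvoyant optimum matches all agents, its regret is $O(\kappa)$ times the optimum's waiting cost (Theorem~\ref{thm:main}).
\item On every network and every input, its regret is $O(\kappa)$ times the burstiness of the arrivals around any slowly varying fluid plan. The factor does not depend on the network (Theorem~\ref{thm:plan}).
\item With bounded imbalances and interior fluid shadow prices, its loss is within a factor of the clairvoyant's that is independent of the horizon and the waiting cost rate. This holds on every such input for a single link. It holds in expectation on any network with independent mean zero fluctuations at its nodes, whatever their dependence over time (Theorem~\ref{thm:ratio}).
\end{itemize}
In particular, in our model the loss $O(\eta^{1/3})$ is attained without knowing the arrival rates, which may also drift.

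\subsubsection{Loss System}
For a single link we give a bisection policy that never makes a customer wait and needs no condition on price sensitivity. Suppose that a known number $B$ bounds the net arrivals per slot and the queue of a clairvoyant that may let both sides wait. Then the long run regret per slot is at most the waiting cost of $47B$ agents (Theorem~\ref{thm:loss}). This order is optimal.

\subsubsection{Lower Bounds}
No constant ratio of losses is possible on all inputs in the loss model, or in a two node network. For a single link the ratio must grow at least as $\sqrt\kappa$ (Theorem~\ref{thm:lower}).

\section{Queueing Model}

\subsection{Model and Preliminaries}

There are $n$ nodes and $T$ slots. The case $n=1$ is called a \emph{single link}. In slot $t$ the platform posts prices $p$. It collects $R_t(p)$, the fares less the wages of the agents who join. The vector $a_t(p)\in\R^n$ gives the number of servers minus the number of customers who join at each node. A slot may be shared among several prices, so the set of attainable pairs $(R_t,a_t)$ is convex, and we assume it is compact. The \emph{input} is the sequence of functions $(R_t,a_t)$.

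As in \cite{VN}, agents are divisible. A server at $i$ can be matched to a customer at $j$ at cost $c_{ij}\in[0,\infty]$, where $c_{ii}=0$ and $c_{ik}\le c_{ij}+c_{jk}$. A bipartite compatibility graph is the case where each node has one kind of agent, and $c_{ij}$ is $0$ on edges and $\infty$ for other $i\ne j$. The platform may also release a server for free, or outsource a customer at cost $P>0$. Each agent waiting at the end of a slot costs $w>0$, and nobody may remain after slot $T$. The profit $J$ is the total collected less all these costs. We write $\opt$ for the largest profit attainable when the input is known in advance, and call $\opt-J$ the \emph{regret}.

For a vector $y\in[0,P]^n$ of shadow values of servers, let
$$H_t(y)=\max_p\,\{R_t(p)+y\cdot a_t(p)\}.$$

\begin{assumption}\label{as:markup}
At the start of slot $t$, the platform can compute a maximiser $p_t(y)$ for any $y\in[0,P]^n$.
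\end{assumption}

\begin{assumption}\label{as:curv}
On $[0,P]^n$, the function $H_t$ is twice continuously differentiable, every maximiser has net arrivals $\nabla H_t(y)$, and the eigenvalues of $\nabla^2H_t$ lie in $[\alpha,\beta]$. The constants $\alpha,\beta>0$ are known, and $\kappa=\beta/\alpha$.
\end{assumption}

For example, take one sided pricing as in \cite{VN}, with $\lambda_t$ servers and $m_t\mu(p)$ customers in slot $t$. Then $p_t(y)$ maximises $(p-y)\mu(p)$, which involves neither $\lambda_t$ nor $m_t$. The sequence $\lambda_t$ is unrestricted. For linear demand $\mu(p)=\bar p-p$ with $\bar p\ge P$, we have $H_t''=m_t/2$, so $\kappa=1$ when $m_t$ is constant. The model also allows two sided pricing and cross price effects.

It is convenient to track only the net balance at each node. Define
\begin{align*}
Y&=\{y\in[0,P]^n:\ y_j-y_i\le c_{ij}\text{ for all }i,j\},\\
c(v)&=\max_{y\in Y}\,y\cdot v .
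\end{align*}
A \emph{schedule} is a sequence of prices $p_t$ and transfers $v_t\in\R^n$. Its balance is $q_0=0$ and $q_t=q_{t-1}+a_t(p_t)+v_t$. Its value is
\begin{equation}\label{eq:value}
\sum_{t\le T}\big(R_t(p_t)-c(v_t)\big)-w\sum_{t<T}\|q_t\|_1-c(-q_T).
\end{equation}
Transfers stand for releases, outsourcing, and matches between different nodes.

\begin{lemma}\label{lem:schedule}
Every policy induces a schedule with $q_T=0$ whose value is at least the policy's profit. Conversely, every schedule can be executed online with profit at least its value. In this execution no customer waits after slot $t$ if $q_t\ge0$.
\end{lemma}

From now on we work with schedules, and $J$ denotes \eqref{eq:value}. Proofs not given in the text are in the appendices.

\subsection{Universal upper bounds}

Call a sequence of vectors \emph{slow} if each coordinate changes by at most $w$ per slot. For a sequence $y=(y_t)$ in $Y$, let $U(y)=\sum_tH_t(y_t)$. For any schedule, summation by parts gives
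\begin{align}
U(y)-J={}&\sum_{t\le T}\ell_t+\sum_{t<T}\big[w\|q_t\|_1-(y_{t+1}-y_t)\cdot q_t\big]\nonumber\\
&+\big[c(-q_T)+y_T\cdot q_T\big],\label{eq:identity}
\end{align}
where
$$\ell_t=\big[H_t(y_t)-R_t(p_t)-y_t\cdot a_t(p_t)\big]+\big[c(v_t)-y_t\cdot v_t\big].$$
Both brackets in $\ell_t$ are non-negative. The last bracket in \eqref{eq:identity} lies in $[0,P\|q_T\|_1]$.

\begin{lemma}\label{lem:dual}
$\opt$ is attained, and equals the minimum of $U(y)$ over slow sequences in $Y$. If $y^*$ is a minimiser, then in every optimal schedule $p_t^*$ attains $H_t(y_t^*)$ and $c(v_t^*)=y_t^*\cdot v_t^*$.
\end{lemma}

Minimising $U$ over constant sequences gives the fluid bound. By \eqref{eq:identity}, the optimal shadow price at a node moves by exactly $\pm w$ whenever the balance there is non-zero. Thus its \emph{slope} is bang-bang, and a policy that moves at twice this speed can hope to follow it.

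\subsection{An algorithm for arbitrary arrivals}

Let $k=\sqrt{45w/\alpha}$ and $\varphi(x)=k\sgn(x)\sqrt{|x|}$, with $\sgn(0)=0$. Both functions act coordinatewise. Let $\Pi$ be the Euclidean projection onto $Y$.

{\bf Algorithm} $\cA$: Start with $z_1=0$. In slot $t$:
\begin{enumerate}
\item Compute $s_t=z_t-\varphi(q_{t-1})$ and $y_t=\Pi(s_t)$.
\item Post $p_t(y_t)$, and make the transfer $v_t=\beta(s_t-y_t)$.
\item Observe $q_t$, and set $z_{t+1}=z_t-2w\sgn(q_t)$.
\end{enumerate}
On a single link, the baseline $z_t$ rises while customers are in excess and falls while servers are. The shadow price adds a correction proportional to the square root of the balance. Transfers are made only if the result leaves $[0,P]$.

Our bounds contain the additive term
$$\Gamma(D)=\frac{n\alpha D^3}{9w}+C_0\,n\kappa^2\beta w^2T,$$
where $C_0$ is an absolute constant. (The proof gives $C_0=2.5\cdot10^6$. We have not optimised constants.) The first part is independent of $T$. The second is due to discretisation. Scaling the slot length by $\epsilon$ multiplies $\alpha,\beta,w$ by $\epsilon$ and $T$ by $1/\epsilon$, so it multiplies this part by $\epsilon^2$.

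Our main result is the following.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:markup} and~\ref{as:curv} hold. For any input, take an optimal schedule with $q_T^*=0$, and let $W^*=w\sum_t\|q_t^*\|_1$ be its waiting cost. Then
$$\opt-J_\cA\le282\kappa\Big(W^*+\sum_t\frac{\|v_t^*\|_2^2}{2\beta}\Big)+\Gamma(P).$$
In particular, if $n=1$ and the optimum matches every agent who joins, then $\opt-J_\cA\le282\kappa W^*+\Gamma(P)$.
\end{theorem}

It follows from a more general bound. A \emph{plan} is a sequence of pairs $(y_t^\circ,v_t^\circ)$ with $y_t^\circ\in Y$ and $c(v_t^\circ)=y_t^\circ\cdot v_t^\circ$, such that both $y^\circ$ and $s^\circ=y^\circ+v^\circ/\beta$ are slow. Its \emph{imbalance} is
$$\xi_t=\nabla H_t(y_t^\circ)+v_t^\circ .$$
The \emph{burstiness} of $\xi$ is
\begin{equation}\label{eq:K}
K(\xi)=\min_{b}\sum_{t\le T}\Big(w\|b_t\|_1+\frac{\|\xi_t-b_t+b_{t-1}\|_2^2}{2\beta}\Big),
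\end{equation}
where $b$ ranges over sequences with $b_0=b_T=0$. The loss of a policy relative to the plan is $L=U(y^\circ)-J$. By Lemma~\ref{lem:dual}, it is at least the regret. We write $D=\max\{P,\|s_1^\circ\|_\infty\}$.

\begin{theorem}\label{thm:plan}
Under Assumptions~\ref{as:markup} and~\ref{as:curv}, for every network, input and plan,
$$L_\cA\le282\kappa K(\xi)+\Gamma(D).$$
The waiting cost of $\cA$ is at most half of the right side.
\end{theorem}

\emph{Proof Sketch:} Split the balance into the buffer $b_t$ from \eqref{eq:K} and a remainder $x_t$. We use a potential in $x_t$ and $z_t-s_t^\circ$. The response of arrivals and transfers lowers it by enough to pay for $\ell_t$, and the baseline update lowers it by enough to pay for waiting. The algorithm sees $q_t$ instead of $x_t$, which causes a price error of order $k\sqrt{|b_t|}$. The cost of an error is quadratic, so this costs $O(\kappa w|b_t|)$, at every scale of $b_t$. \qed

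\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use the plan $(y^*,0)$. By Lemma~\ref{lem:dual} and Assumption~\ref{as:curv}, its imbalance is $a_t(p_t^*)=q_t^*-q_{t-1}^*-v_t^*$. Take $b=q^*$ in \eqref{eq:K}, and apply Theorem~\ref{thm:plan} with $U(y^*)=\opt$.
\end{proof}

\subsection{Competitiveness}

Under mild conditions, the clairvoyant must also pay for burstiness. Let $L^*=U(y^\circ)-\opt$ be its loss.

\begin{theorem}\label{thm:ratio}
Let Assumptions~\ref{as:markup} and~\ref{as:curv} hold. Consider a plan with $\|y_{t+1}^\circ-y_t^\circ\|_\infty\le w/2$, $y_t^\circ\in[\rho,P-\rho]^n$ and $\|\xi_t\|_\infty\le\Lambda$, where $\rho>0$. Let $\chi=\max\{2,\Lambda/(\beta\rho)\}$.

(i) If $n=1$, then $L_\cA\le282\kappa\chi\,L^*+\Gamma(D)$.

(ii) Let the input be random and the plan deterministic. Suppose the $n$ sequences $(\xi_{t,i})_{t\le T}$ have mean zero and are independent of each other. Then
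$$\E L_\cA\le282\kappa\chi n^2\,\E L^*+\Gamma(D).$$
\end{theorem}

The algorithm does not depend on the plan. So (i) holds for all such plans at once, including the best constant shadow price in hindsight when it is interior. In (ii), the dependence over time is unrestricted.

\subsection{Random arrivals}

\begin{corollary}\label{cor:rate}
Let Assumptions~\ref{as:markup} and~\ref{as:curv} hold. Suppose a deterministic plan satisfies $\E(\sum_{t\in I}\xi_{t,i})^2\le\sigma^2|I|^{2h}$ for all nodes $i$ and intervals $I$, where $1/2\le h<1$ and $\sigma\ge\beta w$. If $T\ge2(\sigma/(\beta w))^{1/(2-h)}$, then
$$\E L_\cA\le1692\,\kappa nT\sigma w\Big(\frac{\sigma}{\beta w}\Big)^{h/(2-h)}+\Gamma(D).$$
\end{corollary}

\begin{remark}
Random responses to a price, such as Poisson arrivals, are covered. Let $R_t,a_t$ be deterministic conditional means, and let the actual net arrivals be $a_t(p_t)+\varepsilon_t$. On each sample path, add $\varepsilon_t$ to the function $a_t$. This changes neither $p_t(\cdot)$ nor $\nabla^2H_t$. It adds $\varepsilon_t$ to $\xi_t$, and for a deterministic plan it adds a mean zero term to $U(y^\circ)$. Hence the original $U(y^\circ)$ bounds the expected profit of every non-anticipating policy, and Corollary~\ref{cor:rate} bounds the shortfall of $\cA$ from it.
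\end{remark}

{\it Discussion:} A market of size $\eta$ corresponds to $\eta$ slots per unit time and $w=\Theta(1/\eta)$. With $h=1/2$, the long run loss per unit time is $O(\eta^{1/3})$. This is the order obtained in \cite{VBMW} for known Poisson rates, in a model without release or outsourcing. If the mean curves are stationary, with function $H$, a minimiser $y^\circ$ of $H$ over $Y$ and $v^\circ=-\nabla H(y^\circ)$ form a constant plan with zero mean imbalance. So no pooling or non-degeneracy condition is needed. Plans may also drift by $\eta w=\Theta(1)$ per unit time. For long range dependent arrivals, the same algorithm has loss $O(\eta^{h/(2-h)})$ without knowing $h$.

\section{Loss Model}

Now let $n=1$, and suppose that a customer who is not matched in the slot of arrival must be outsourced. By Lemma~\ref{lem:schedule}, it suffices to keep the balance non-negative. We drop Assumption~\ref{as:curv}, so finite price menus and curves of any shape are allowed. The benchmark is still $\opt$, which may let customers wait.

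{\bf Algorithm} $\cB$: Given $B>0$, make an extra transfer of $6B$ in slot~1 as a reserve. Let $q_t$ denote the balance excluding this reserve. The algorithm works in rounds, and keeps an interval $[l,r]$, initially $[0,P]$. A round that starts in slot $t_0$ has three steps.
\begin{enumerate}
\item \emph{Probe.} Post $p_t(m)$, where $m=(l+r)/2$, until $|q_t|>3B$.
\item \emph{Drain.} If $q_t>3B$, post $p_t(y_t)$ in the following slots, with
$$y_t=\max\{0,\ l-w(t-t_0+1)\},$$
until $q_t\le B$. If $y_t=0$, release enough servers in that slot to make $q_t=0$.
\item \emph{Update.} If the round lasted $N$ slots, replace $[l,r]$ by $[l-wN,m+wN]\cap[0,P]$.
\end{enumerate}
If the probe ends with $q_t<-3B$, the last two steps are mirrored. The algorithm uses $y_t=\min\{P,r+w(t-t_0+1)\}$ until $q_t\ge-B$, outsources to make $q_t=0$ if $y_t=P$, and takes $[m-wN,r+wN]\cap[0,P]$ as the new interval.

\begin{theorem}\label{thm:loss}
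Let $n=1$ and let Assumption~\ref{as:markup} hold. Suppose $|a_t(p)|\le B$ for all $t,p$, and some optimal schedule of the queueing model has $|q_t^*|\le B$ for all $t$. Then under $\cB$ no customer waits, and
$$\opt-J_\cB\le47BwT+26BP.$$
\end{theorem}

\section{Lower Bounds}

The next result holds even for randomised policies that know the distribution of the input and see each slot's curves before posting prices.

\begin{theorem}\label{thm:lower}
Let $w=P/N^2$ for an integer $N\ge\sqrt\kappa$. In each setting below there are arbitrarily long random inputs with linear demand, satisfying Assumption~\ref{as:curv}, with the following properties. The plan $y^\circ=(P/2)\one$, $v^\circ=0$ has $\|\xi_t\|_\infty\le\alpha P/2$. Every online policy has expected loss at least $\alpha PwT/256$. A clairvoyant policy for the same setting has loss at most $2\alpha PwT/Q$. The settings are:

(a) the loss model, with $n=1$, $\kappa=1$ and $Q=N$;

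(b) the queueing model, with $n=2$, $c_{12}=0$, $c_{21}=\infty$, $\kappa=1$ and $Q=N$;

(c) the queueing model, with $n=1$, any $\kappa$, and $Q=\sqrt\kappa$.

\noindent The inputs in (a) satisfy the hypotheses of Theorem~\ref{thm:loss} with $B=2\alpha P$.
\end{theorem}

On these inputs $\chi=2$, and $\Gamma(P)$ is negligible against $\alpha PwT$ when $T$ and then $N$ tend to infinity. So Theorem~\ref{thm:ratio}(i) extends neither to the loss model nor to general networks, and its ratio must depend on $\kappa$. Part (a) also shows that the term $BwT$ in Theorem~\ref{thm:loss} has the optimal order.

\section{Conclusions}

On a single link where both sides can wait, under our assumptions, knowledge of the entire future improves the loss by only a constant factor, apart from start-up and discretisation terms. A rule with one extra state variable per node achieves this, and it extends to networks with independent fluctuations. Foresight can be worth an unbounded factor when customers cannot wait, or when an irrevocable match across nodes must be made under correlated shocks. We leave open the gap between $\sqrt\kappa$ and $\kappa$, and the best dependence on $n$ in Theorem~\ref{thm:ratio}(ii).

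\onecolumn
\section{Appendices}

Below, $\|\cdot\|$ is the Euclidean norm.

\subsection{Proof of Lemma~\ref{lem:schedule}}
\begin{proof}
Add an outside node $0$. A unit of flow on an arc $i\to j$ lowers the balance at $i$ by one and raises it at $j$ by one. It costs $c_{ij}$, where $c_{i0}=0$ and $c_{0j}=P$, and no balance is kept at node $0$. By linear programming duality, $c(v)$ is the least cost of a non-negative flow with net effect $v$.

Given a policy, let $q_t$ count waiting servers minus waiting customers. The matches, releases and outsourcing of slot $t$ form a flow with some net effect $v_t$, so they cost at least $c(v_t)$. At least $\|q_t\|_1$ agents wait, and $q_T=0$. This proves the first claim.

Conversely, realise each $v_t$, and finally $-q_T$, by a cheapest flow. We form directed chains, splitting masses as needed. A unit of flow on $i\to j$ is a chain with an open start at $i$ and an open end at $j$, except that an extremity at node $0$ is closed. A server at $i$ is a chain with a closed start and an open end at $i$. A customer at $j$ is a chain with an open start at $j$ and a closed end. In every slot, join open ends to open starts at the same node as far as possible, and discard any cycles. The mass of open extremities left at node $i$ is then $|q_{t,i}|$, and they are all ends if $q_{t,i}\ge0$.

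Execute a chain as soon as both its extremities are closed. If it contains two agents, match them. If it contains one, release or outsource that agent. By the triangle inequality, this costs no more than the flow in the chain. Every other chain has an open extremity and at most one agent, so at most $\|q_t\|_1$ agents wait. A waiting customer lies in a chain with an open start, so there is none if $q_t\ge0$. After the final flow, no open extremity remains.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dual}}
\begin{proof}
Since $c$ is subadditive, we may absorb $-q_T$ into $v_T$ and assume $q_T=0$. The value is continuous, and tends to $-\infty$ with $\|q\|$ because $c\ge0$. So the optimum is attained. Substituting $v_t=q_t-q_{t-1}-a_t$, the value equals
$$\min_{y\in Y^T}\Big\{\sum_{t\le T}(R_t+y_t\cdot a_t)+\sum_{t<T}\big((y_{t+1}-y_t)\cdot q_t-w\|q_t\|_1\big)\Big\}.$$
The expression is concave in $(R,a,q)$ and affine in $y$, and $Y^T$ is compact and convex. By the minimax theorem, we may maximise over $(R,a,q)$ first. This gives $U(y)$ if $y$ is slow, and $+\infty$ otherwise. Finally, for $y^*$ and an optimal schedule, the non-negative terms on the right of \eqref{eq:identity} sum to zero. Hence every $\ell_t$ vanishes.
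\end{proof}

\subsection{Proof of Theorem~\ref{thm:plan}}

Let $F_t(s)=\nabla H_t(\Pi s)+\beta(s-\Pi s)$. Under $\cA$ we have $q_t-q_{t-1}=F_t(s_t)$. For $y\in Y$, the condition $c(v)=y\cdot v$ is equivalent to $\Pi(y+v/\beta)=y$. Hence $c(v_t)=y_t\cdot v_t$, $\Pi s_t^\circ=y_t^\circ$, and $F_t(s_t^\circ)=\xi_t$. Put
$$e_t=s_t-s_t^\circ,\qquad g_t=F_t(s_t)-F_t(s_t^\circ),$$
and let $\ell_t$ be the term in \eqref{eq:identity} for the schedule of $\cA$ and the sequence $y^\circ$. The following lemma is the only place where the network enters.

\begin{lemma}\label{lem:normal}
For each $t$ there is a number $E_t$ such that
$$E_t\ge\alpha\|e_t\|^2,\qquad E_t\ge\ell_t,\qquad 2e_t\cdot g_t\ge E_t+\|g_t\|^2/\beta .$$
\end{lemma}

\begin{proof}
Drop the index $t$. Write $e=e'+e''$, where $e'=y-y^\circ$ and $e''=(v-v^\circ)/\beta$. Since $y$ and $y^\circ$ maximise the inner products with $v$ and $v^\circ$ over $Y$, we have $e'\cdot v\ge0\ge e'\cdot v^\circ$. Thus $e'\cdot e''\ge0$. Let $G$ be the average of $\nabla^2H$ over the segment from $y^\circ$ to $y$. Then $g=Ge'+\beta e''$. Define
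$$E=e'\cdot Ge'+2\beta\,e'\cdot e''+\beta\|e''\|^2 .$$
Comparing term by term gives $E\ge\alpha\|e\|^2$. By convexity of $H$,
$$\ell=H(y^\circ)-H(y)+e'\cdot\nabla H(y)+e'\cdot v\le e'\cdot Ge'+\beta\,e'\cdot e''\le E .$$
Finally, the terms $e''\cdot Ge'$ cancel in $2e\cdot g-\|g\|^2/\beta$, and
$$2e\cdot g-\|g\|^2/\beta=E+e'\cdot Ge'-\|Ge'\|^2/\beta\ge E,$$
because $G^2\preceq\beta G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plan}]
Let $b$ attain \eqref{eq:K}, and put
$$d_t=\xi_t-b_t+b_{t-1},\qquad x_t=q_t-b_t,\qquad\zeta_t=z_t-s_t^\circ .$$
Then $\Delta_t:=x_t-x_{t-1}=g_t+d_t$ and $e_t=\zeta_t-\varphi(q_{t-1})$. Consider the potential
$$V(x,\zeta)=\sum_{i=1}^n\Big(\frac{2k}{3}|x_i|^{3/2}-x_i\zeta_i+\frac{|\zeta_i|^3}{k^2}\Big).$$
It is convex in each argument separately. We change the two arguments in turn.

{\bf Step 1 (the balance moves).} By convexity in $x$,
$$V(x_t,\zeta_t)-V(x_{t-1},\zeta_t)\le(\varphi(x_t)-\zeta_t)\cdot\Delta_t=-e_t\cdot\Delta_t+\big(\varphi(x_t)-\varphi(q_{t-1})\big)\cdot\Delta_t .$$
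Lemma~\ref{lem:normal} and the bound $|e_t\cdot d_t|\le\alpha\|e_t\|^2/20+5\|d_t\|^2/\alpha$ give
$$-e_t\cdot\Delta_t\le-\frac9{20}E_t-\frac{\|g_t\|^2}{2\beta}+\frac{5\|d_t\|^2}{\alpha}.$$
For scalars, $|\varphi(u)-\varphi(u')|\le k\sqrt{2|u-u'|}$. Also $x_t-q_{t-1}=\Delta_t-b_{t-1}$. So, writing $\Delta$ and $b$ for one coordinate of $\Delta_t$ and $b_{t-1}$, that coordinate contributes to the remaining term at most
$$\sqrt2k|\Delta|^{3/2}+\sqrt2k|b|^{1/2}|\Delta|\le\Big(\frac{\Delta^2}{9\beta}+308k^4\beta^3\Big)+\Big(\frac{\Delta^2}{3\beta}+\frac32\beta k^2|b|\Big).$$
Here we used $\max_{u\ge0}(Au^{3/2}-A'u^2)=27A^4/(256A'^3)$ and the arithmetic--geometric mean inequality. Next, $\|\Delta_t\|^2\le\frac98\|g_t\|^2+9\|d_t\|^2$, so
$$\frac{4\|\Delta_t\|^2}{9\beta}\le\frac{\|g_t\|^2}{2\beta}+\frac{4\|d_t\|^2}{\alpha}.$$
Since $\beta k^2=45\kappa w$, we obtain
\begin{equation}\label{eq:step1}
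V(x_t,\zeta_t)-V(x_{t-1},\zeta_t)\le-\frac9{20}E_t+\frac{9\|d_t\|^2}{\alpha}+67.5\,\kappa w\|b_{t-1}\|_1+308nk^4\beta^3 .
\end{equation}

{\bf Step 2 (the baseline moves).} Let $t<T$. Then $\zeta_{t+1}=\zeta_t-\theta_t$, where $\theta_t=2w\sgn(q_t)+s_{t+1}^\circ-s_t^\circ$. Fix a coordinate, and write $q,b,\theta$ for its values at time $t$, and $\zeta,e$ for its values at time $t+1$. Thus $\zeta=\varphi(q)+e$. By convexity in $\zeta$, this coordinate contributes at most
$$\theta\big(q-3\zeta|\zeta|/k^2\big)-\theta b$$
to $V(x_t,\zeta_{t+1})-V(x_t,\zeta_t)$.

For $u,\epsilon\ge0$ we have $(u-\epsilon)|u-\epsilon|\ge u^2/2-\epsilon^2$. Indeed, the difference is $(u-2\epsilon)^2/2$ if $u\ge\epsilon$, and $u(2\epsilon-3u/2)$ otherwise. If $q>0$, take $u=\sqrt q$ and $\epsilon=|e|/k$. As $\zeta/k\ge u-\epsilon$, this gives
$$q-3\zeta|\zeta|/k^2\le-q/2+3e^2/k^2 .$$
Since $s^\circ$ is slow, $w\le\theta\le3w$ in this case. So the contribution is at most $-w|q|/2+9we^2/k^2+3w|b|$. The case $q<0$ is symmetric. If $q=0$, then $\zeta=e$ and $|\theta|\le w$, and the same bound holds. As $9w/k^2=\alpha/5$,
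\begin{equation}\label{eq:step2}
V(x_t,\zeta_{t+1})-V(x_t,\zeta_t)\le-\frac w2\|q_t\|_1+\frac15E_{t+1}+3w\|b_t\|_1 .
\end{equation}

{\bf Step 3 (summation).} Add \eqref{eq:step1} over $t\le T$ and \eqref{eq:step2} over $t<T$, and multiply by $4$. We have $x_0=0$, $x_T=q_T$ and $36/\alpha=72\kappa/(2\beta)$. Therefore
\begin{equation}\label{eq:sum}
\sum_{t\le T}E_t+2w\sum_{t<T}\|q_t\|_1+4V(q_T,\zeta_T)\le4V(0,\zeta_1)+282\kappa K(\xi)+1232nk^4\beta^3T .
\end{equation}
For scalars, $x\zeta-|\zeta|^3/k^2\le\frac{2}{3\sqrt3}k|x|^{3/2}$. Hence $4V(x,\zeta)\ge k\sum_i|x_i|^{3/2}\ge0$. Comparing $|x_i|$ with $P^2/k^2$ shows that $P|x_i|\le k|x_i|^{3/2}+P^3/k^2$. So \eqref{eq:identity}, the slowness of $y^\circ$, and $\ell_t\le E_t$ give
$$L_\cA\le\sum_{t\le T}E_t+2w\sum_{t<T}\|q_t\|_1+4V(q_T,\zeta_T)+\frac{nP^3}{k^2}.$$
Finally, $V(0,\zeta_1)\le nD^3/k^2$, $5/k^2=\alpha/(9w)$, and $1232k^4\beta^3\le C_0\kappa^2\beta w^2$. Both claims now follow from \eqref{eq:sum}.
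\end{proof}

\subsection{Proof of Theorem~\ref{thm:ratio}}
\begin{proof}
The burstiness is a sum over nodes, $K(\xi)=\sum_iK(\xi_{\cdot,i})$. For a scalar sequence $S$, write $d^2/(2\beta)=\max_u(ud-\beta u^2/2)$ in \eqref{eq:K} and apply convex duality. Minimising over $b$ forces $u$ to be slow, so
$$K(S)=\max_{u\text{ slow}}\ \sum_t\big(u_tS_t-\beta u_t^2/2\big).$$
In particular, $K$ is convex. Truncating $u$ at $\pm\max_t|S_t|/\beta$ keeps it slow and lowers no summand.

Take $S_t=\one\cdot\xi_t$, and a maximiser $u$ with $|u_t|\le n\Lambda/\beta$. Let $y_t=y_t^\circ-\frac{u_t}{\chi n}\one$. This sequence lies in $Y$ because $|u_t|/(\chi n)\le\rho$, and it is slow because $\chi\ge2$. The point $y_t^\circ$ maximises $y\cdot v_t^\circ$ over $Y$, and $y_t^\circ\pm\rho\one\in Y$. Hence $\one\cdot v_t^\circ=0$, and $\one\cdot\nabla H_t(y_t^\circ)=S_t$. By Lemma~\ref{lem:dual} and Assumption~\ref{as:curv},
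$$\opt\le U(y)\le U(y^\circ)-\frac1{\chi n}\sum_t\Big(u_tS_t-\frac{\beta u_t^2}{2\chi}\Big)\le U(y^\circ)-\frac{K(S)}{\chi n}.$$
So $K(S)\le\chi nL^*$. For $n=1$, Theorem~\ref{thm:plan} now gives (i).

In (ii), the conditional expectation of $S$ given $\xi_{\cdot,i}$ is $\xi_{\cdot,i}$. Jensen's inequality gives $\E K(\xi_{\cdot,i})\le\E K(S)$. Thus $\E K(\xi)\le\chi n^2\,\E L^*$, and Theorem~\ref{thm:plan} applies again.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rate}}
\begin{proof}
Let $m=\lceil(\sigma/(\beta w))^{1/(2-h)}\rceil$, so that $m\le2(\sigma/(\beta w))^{1/(2-h)}\le T$. Split the horizon into at most $2T/m$ blocks of length at most $m$. On each block, let $d_t$ be the block average of $\xi$, and let $b_t$ be the running sum of $\xi-d$. Then $b$ vanishes at the end of each block, and $\E|b_{t,i}|\le2\sigma m^h$. Each block contributes at most $\sigma^2m^{2h-1}$ to $\sum_t\E d_{t,i}^2$. Hence
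$$\E K(\xi)\le nT\big(2w\sigma m^h+\sigma^2m^{2h-2}/\beta\big)\le3nTw\sigma m^h\le6nTw\sigma\Big(\frac{\sigma}{\beta w}\Big)^{h/(2-h)}.$$
Now apply Theorem~\ref{thm:plan}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:loss}}
\begin{proof}
First omit the reserve. Let $y_t$ be the shadow price used by $\cB$, let $y^*$ be as in Lemma~\ref{lem:dual}, and put $x_t=q_t-q_t^*$. The prices of $\cB$ attain $H_t(y_t)$, and its transfers satisfy $c(v_t)=y_tv_t$. The optimal schedule has the same properties at $y_t^*$. Adding the corresponding optimality inequalities gives
\begin{equation}\label{eq:mono}
(y_t-y_t^*)(x_t-x_{t-1})\ge0 .
\end{equation}

We claim that each round starts with $|q_{t_0-1}|\le B$ and $y_{t_0}^*\in[l,r]$, and that $|q_t|\le6B$ throughout. The starting conditions hold for the first round. Assume them for some round. During its probe $|q_t|\le4B$. Suppose the probe ends with $q_t>3B$, the other case being symmetric.

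During the probe, $q$ rose by more than $2B$, while $q^*$ changed by at most $2B$. So $x$ rose in some slot $\tau$ of the probe, and \eqref{eq:mono} gives $y_\tau^*\le m$. As $y^*$ is slow, every later slot $t$ satisfies
$$l-w(t-t_0)\le y_t^*\le m+w(t-t_0).$$
Taking $t=t_0+N$ shows that the updated interval contains $y^*_{t_0+N}$. In a drain slot with $y_t>0$ we have $y_t<y_t^*$, so $x$ does not rise. Hence $q_t\le4B+2B$ in such slots. Each drain slot starts with $q_{t-1}>B$, so $q_{t-1}+a_t>0$. Thus the transfer made when $y_t=0$ is indeed a release, and the round ends with $0\le q_t\le B$. This proves the claim.

Let round $j$ have $N_j$ slots and an interval of length $\delta_j$. Then $\delta_1=P$ and $\delta_{j+1}\le\delta_j/2+2wN_j$, so $\sum_j\delta_j\le2P+4wT$. Within round $j$, the price $y_t$ moves monotonically by at most $\delta_j/2+wN_j$. If the round is completed, $y_t$ finishes at an endpoint of the next interval, and then jumps by $\delta_{j+1}/2$. Therefore
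$$\Theta:=\sum_{t<T}|y_{t+1}-y_t|\le2P+5wT .$$

Apply \eqref{eq:identity} with the sequence $y$, which need not be slow. For $\cB$ all $\ell_t$ vanish, so $U(y)-J\le6B(wT+\Theta+P)$. For the optimal schedule, $U(y)-\opt\ge-B\Theta$. Hence $\opt-J\le41BwT+20BP$. The reserve adds at most $6BP+6BwT$ to the cost, and makes the balance $q_t+6B$ non-negative. By Lemma~\ref{lem:schedule}, no customer waits.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Let $Z=\alpha P/2$. At node $i$ in slot $t$, there are $\gamma_tP/2+\xi_{t,i}$ servers, and $2\gamma_t(P-p)$ customers at price $p\in[0,P]$. Here $\gamma_t\in\{\alpha,\beta\}$ and $|\xi_{t,i}|\le Z$. Then
$$H_t(y^\circ+u)=H_t(y^\circ)+u\cdot\xi_t+\gamma_t\|u\|^2/2 .$$
With $\ell_t$ computed at $y^\circ$, a schedule with $q_T=0$ has loss $\sum_t(\ell_t+w\|q_t\|_1)$. Shifting a node's net arrivals by $d$ through its price is feasible for $|d|\le Z$, and costs $d^2/(2\gamma_t)$. The terms $\ell_t$ computed at any $y^\circ+u\in Y$ are non-negative. So every schedule satisfies
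\begin{equation}\label{eq:window}
\sum_{t'<t\le t''}\ell_t\ \ge\ u\cdot\Big(q_{t''}-q_{t'}-\sum_{t'<t\le t''}\xi_t\Big)-\frac{\|u\|^2}2\sum_{t'<t\le t''}\gamma_t .
\end{equation}
Each input consists of independent blocks. Unless stated otherwise, $\xi_t=0$ and $\gamma_t=\alpha$. The bounds for online policies hold for any state at the start of a block.

{\bf (a)} A block has $(N+1)^2$ slots. Choose $\tau$ uniformly in $\{N+1,\dots,N+N^2\}$, and set $\xi_\tau=-Z$ and $\xi_{\tau+1}=Z$. A clairvoyant raises net arrivals by $Z/N$ in the $N$ slots before $\tau$, and lowers them by $Z/N$ in the $N$ slots after $\tau+1$. Its balance stays in $[0,Z]$, and its loss is at most $Z^2/(\alpha N)+2wZN\le4wZN$.

For an online policy, fix a possible value $t$ of $\tau$. Condition on $\tau\ge t$ and on the history through slot $t-1$. If $q_{t-1}\ge Z/2$, charge the waiting cost $wZ/2$ of that slot. Otherwise, note that $\tau=t$ with probability at least $N^{-2}$. In that event, $q_t\ge0$ and \eqref{eq:window} with $u=P/4$ give $\ell_t\ge PZ/16=wZN^2/16$, which we charge. Either way the expected charge is at least $wZ/16$. No cost is charged twice, and the probabilities $\Pr(\tau\ge t)$ sum to at least $N^2/2$. So the expected loss per block is at least $wZN^2/32$.

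For the last claim of the theorem, note that $|a_t(p)|\le4Z=2\alpha P$. In the queueing model, use the shadow price $P/2+w/2$ in slot $\tau$, $P/2-w/2$ in slot $\tau+1$, and $P/2$ elsewhere, with no transfers. The balance is zero except for $q_\tau=-Z+\alpha w/2\in[-Z,0]$. For this slow sequence all terms on the right of \eqref{eq:identity} vanish, so the schedule is optimal.

{\bf (b)} A block has $2N$ slots. Choose $\tau$ uniformly in $\{1,\dots,N\}$. Set $\xi_t=(Z,-Z)$ for $t\le\tau$, and $\xi_{\tau+1}=(-Z,Z)$. A clairvoyant matches across the nodes before slot $\tau$, and lets the surplus of slot $\tau$ wait for one slot. Its loss is $2wZ$.

For an online policy, fix $t\le N$. Condition on $\tau\ge t$ and on the history through slot $t$. If $\|q_t\|_1\ge Z/2$, charge $wZ/2$. Otherwise, note that $\tau=t$ with probability at least $1/N$. In that event, consider the next $N$ slots. If $\|q\|_1\ge Z/2$ after each of them, they cost at least $wZN/2$. If not, $\|q_{t''}\|_1<Z/2$ for some $t<t''\le t+N$. Then \eqref{eq:window} with $u=(\theta,-\theta)$ and $\theta=P/(4N)$ gives a cost of at least $\theta Z-\alpha N\theta^2=wZN/8$. So the expected charge is at least $wZ/8$. As in (a), the expected loss per block is at least $wZN/16$.

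{\bf (c)} A block has $M=\lceil N/\sqrt\kappa\rceil$ slots with $\gamma_t=\beta$, followed by $N$ slots with $\gamma_t=\alpha$. Set $\xi_{M+1}=\pm Z$ with a fair random sign. A clairvoyant builds up the opposite balance evenly over the first $M$ slots. Its loss is at most $Z^2/(2\beta M)+wZM\le3wZN/\sqrt\kappa$.

For an online policy, $q_M\xi_{M+1}\ge0$ with probability at least $1/2$. In that event, either $|q|\ge Z/2$ after each of the last $N$ slots, which costs at least $wZN/2$, or $|q_{t''}|<Z/2$ after one of them. In the second case, apply \eqref{eq:window} with $t'=M$, $u=-\theta\sgn(\xi_{M+1})$ and $\theta=P/(4N)$. It gives a cost of at least $\theta Z/2-\alpha N\theta^2/2=wZN/16$. So the expected loss per block is at least $wZN/32$.

The block length lies in $[N^2,4N^2]$ in (a), equals $2N$ in (b), and lies in $[N,2N]$ in (c). Dividing by it and substituting $Z=\alpha P/2$ gives the stated bounds.
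\end{proof}

\end{document}
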